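# Parameter-Private Data Sharing for Nearly Memoryless Systems: A Second-Order Threshold for the Belief MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the belief Markov decision process (MDP) for parameter-private data sharing can be solved when the system mixes fast. The secret selects one of two equally likely $n$-state Markov chains, there is no feedback, and the transition probabilities of each chain lie within a factor $1\pm\delta$ of an i.i.d. law. For an ordinary partially observed MDP, such mixing gives accuracy of any fixed order in $\delta$ in polynomial time. We show that for privacy the limit is $\delta^2$. A two-step lookahead policy, computed by linear programming, leaks nothing and has average distortion within $12n\delta^2$ of the best leak-free policy. Reducing the error to $\delta^2/\mathrm{poly}(n)$ is PSPACE-hard, already for scalar states, absolute error, and $\delta=n^{-a}$ with any fixed integer $a\ge1$. When errors below a tolerance are free, it is PSPACE-hard to distinguish systems that admit zero leakage and zero distortion from systems in which distortion at most $\delta^2/\mathrm{poly}(n)$ forces almost the whole secret to leak. This gap persists under the Gaussian policies and closed-form leakage bound of Yu, Zhou and Yang. For the same distortion, we prove that a policy may need $\Omega(\sqrt n)$ bits about the past, and that perfect privacy over all horizons is undecidable.

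## 1 Introduction

An agent that publishes its state in real time also publishes evidence about the parameters of its dynamics. A vehicle that reports its spacing, for instance, reveals how its driver reacts to traffic. Protecting such a parameter requires a distorted data stream whose law depends on it as little as possible [1,2].

With mutual information (MI) as the measure of leakage, design problems of this kind become belief MDPs whose actions are release kernels [1,3,4]. Yu, Zhou and Yang [1] derive this formulation for parameter privacy and address two computational obstacles. They replace the belief by weighted particles, and they replace the MI by a closed-form bound based on [5]. A policy is then learned from a short feature vector of the belief. They prove that the particle value converges, but do not bound the cost of optimizing it.

Some hardness is to be expected for unrestricted dynamics. Partially observed MDPs (POMDPs) are PSPACE-hard [6], and matching the output law of a Markov chain by a labelled MDP is undecidable [7]. Perfect privacy is a causal barycenter problem in the sense of [8], and a related coupling distance between succinctly described programs was recently shown to be PSPACE-hard [9]. For POMDPs, the established remedy is filter stability: if the filter forgets quickly, a short window of the past supports near-optimal decisions [10,11].

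It is therefore natural to ask whether fast mixing would turn the framework of [1] into an efficient method with guarantees. We answer this in a setting where both obstacles treated in [1] are absent. The belief has at most $2n$ atoms, and the filter for each parameter value forgets at rate $\delta$ per step under every policy.

*Statement of Contribution.* We consider two parameter values and no feedback, and make three contributions. First, we give a polynomial-time policy with zero leakage whose average distortion is optimal up to $12n\delta^2$ (Theorem 1). Second, we show that the exponent $2$ cannot be improved unless $\mathrm P=\mathrm{PSPACE}$ (Theorem 6). Under a distortion with a tolerance, the hardness extends to the surrogate Bellman equation of [1] (Corollary 7). Third, for that distortion we prove two limits that need no complexity assumption, on compressing the belief (Theorem 8) and on deciding perfect privacy (Theorem 9).

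The lower bounds come from one construction. The filter forgets, but privacy forces the provider to read the trace of its previous kernel and restore it in the next one. This lets a nearly memoryless system carry an arbitrary linear recursion. To our knowledge, neither this effect nor the resulting threshold has been identified before.

## 2 Problem Statement

A provider observes $X_1,\dots,X_T$ in a set $\mathsf X\subset[0,1]$ of $n$ rational points. We use the model of [1] without external input or system cost.

**Assumption 1 (Binary parameter).** The secret $\Theta$ is uniform on $\{0,1\}$. Given $\Theta=\theta$, the state is a Markov chain with transition matrix $P_\theta$.

**Assumption 2 ($\delta$-memoryless dynamics).** There are laws $\mu_0,\mu_1$ and $\delta\in(0,1]$ such that
$$(1-\delta)\mu_\theta(x')\le P_\theta(x,x')\le(1+\delta)\mu_\theta(x')\quad\text{for all }\theta,x,x'.$$
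The initial laws satisfy the same bounds.

A policy $\pi$ releases $Y_t\in\mathbb R$ as a function of $\Theta$, $X_{1:t}$ and independent private randomness. The adversary knows the model and the policy. The leakage and the average distortion are
$$I(\pi)=I(\Theta;Y_{1:T}),\qquad D(\pi)=\frac1T\sum_{t=1}^T\mathbb E\,d_\Delta(X_t,Y_t),$$
where $d_\Delta(x,y)=(|x-y|-\Delta)_+$. The case $\Delta=0$ is the absolute error, and $\Delta>0$ makes errors up to a tolerance free. Logarithms are natural, so $I(\pi)\le\log2$. We write
$$D^*=\inf\{D(\pi):I(\pi)=0\},\qquad V^*=\inf_\pi\{I(\pi)+TD(\pi)\}.$$
Thus $V^*$ is the Bellman value of [1] with unit weights and $\hat D=0$. Releasing $Y_t=X_t$ shows that $V^*\le\log 2$. In complexity statements, the data are rational and $T$ is written in unary.

**Remark 1 (Comparison with POMDPs).** Under Assumption 2, Birkhoff's contraction coefficient of $P_\theta$ is at most $\delta$. In a finite POMDP with such transitions, the last $L$ actions and observations therefore determine the belief up to $O(\delta^L)$ as $\delta\to0$. Dynamic programming over windows, as in [10,11], then reaches any fixed order in $\delta$ in polynomial time. Here the action is an entire kernel, which can hold much more information than the release it generates.

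## 3 Two-Step Lookahead Policy

In this section, we construct a leak-free policy that is optimal up to order $\delta^2$.

We may restrict releases to $\mathsf Y=\{x\pm\Delta:x\in\mathsf X\}$. Indeed, project any release onto the convex hull of $\mathsf Y$, and round it to an adjacent point of $\mathsf Y$ while preserving its mean. Each $d_\Delta(x,\cdot)$ is linear between adjacent points, so neither distortion nor leakage increases.

Let $b=(b^0,b^1)$ be nonnegative vectors on $\mathsf X$ of equal mass. A *plan* for $b$ is a pair $J=(J^0,J^1)$ of nonnegative $\mathsf X\times\mathsf Y$ matrices with row sums $b^0,b^1$ and identical column sums. Write $J_y$ for the pair of $y$-th columns and $J_yP$ for its image under $(P_0,P_1)$. Define
$$C(J)=\tfrac12\sum_{\theta,x,y}J^\theta(x,y)\,d_\Delta(x,y),\qquad \varphi(b)=\min_J C(J),$$
$$G(J)=\sum_y\varphi(J_yP),\qquad \psi(b)=\min_J\{C(J)+G(J)\},$$
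where the minima range over plans for $b$. Both are linear programs of polynomial size.

The *lookahead policy* maintains the predictive laws $b_t^\theta=\mathbb P(X_t=\cdot\mid\Theta=\theta,Y_{1:t-1})$. It chooses a minimizer $J$ of $\psi(b_t)$ if $t<T$, and of $\varphi(b_T)$ if $t=T$. It releases $y$ with probability $J^\Theta(X_t,y)/b_t^\Theta(X_t)$.

**Theorem 1 (Second-Order Optimality).** *Under Assumptions 1 and 2, the lookahead policy runs in polynomial time, has zero leakage, and has average distortion at most $D^*+12n\delta^2$. The value $D^*$ can be computed within $12n\delta^2$ in polynomial time.*

**Proof sketch for Theorem 1.** The suboptimality is at most the oscillation of $\psi-\varphi$ over reachable beliefs, as in the classical bounds for value iteration [12]. These beliefs differ by $O(\delta)$. Plans are network flows, so a plan can be adapted to a new belief by moving mass $O(n\delta)$. This changes $G$ by only $O(n\delta^2)$. See Appendix A for the proof.

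## 4 Linear Games Stored in the Belief

We next build systems in which privacy forces the provider to solve a given sequence of linear equations.

### 4.1 Linear games

A *linear game* consists of $m\times k$ matrices $A_0,B_0,A_1,B_1$ with $m\ge k$ and entries in $[-1,1]$, and a vector $v_0\in[-1,1]^k$. Independent fair bits $c_1,c_2,\dots$, called challenges, are revealed in order. A strategy chooses $v_t\in[-1,1]^k$ as a function of $c_{1:t}$. It is a *solution* if
$$A_{c_t}v_t+B_{c_t}v_{t-1}=0$$
for all $t$ and all challenges. The *defect* over $R$ steps is
$$\operatorname{def}_R=\min_{\text{strategies}}\ \sum_{t=1}^R\mathbb E\,\|A_{c_t}v_t+B_{c_t}v_{t-1}\|_1 .$$

**Lemma 2 (Hard games).** *A quantified Boolean formula can be mapped in polynomial time to a linear game and a number $R\le k$ with the following properties. If the formula is true, the game has a $\{\pm1\}^k$-valued solution. If it is false, $\operatorname{def}_R\ge m^{-O(1)}$.*

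This auxiliary lemma expresses the interactive proof of Shamir and Shen [13,14] as a multistage linear program. We claim no novelty for it, and include a proof in Appendix B.1.

### 4.2 The system associated with a game

Fix a game, $\delta\in(0,1]$ and $p\in(0,1)$. Add a *reset* challenge $*$, with
$$A_*=\begin{pmatrix}I_k\\0\end{pmatrix},\qquad B_*=0,\qquad g_*=-\begin{pmatrix}v_0\\0\end{pmatrix},\qquad g_0=g_1=0.$$
Let $\gamma(*)=p$ and $\gamma(0)=\gamma(1)=(1-p)/2$.

*States.* A state is a tuple $x=(c,j,z,\tau,i,s)$ with
$$c\in\{0,1,*\},\quad j\in\{1,\dots,m\},\quad \tau\in\{-1,0,1\},\quad i\in\{1,\dots,k\},\quad z,s\in\{\pm1\}.$$
Hence $n=36mk$. Under $\mu_0$ the coordinates are independent. The challenge $c$ has law $\gamma$, the type $\tau$ takes the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$, and the other coordinates are uniform.

*Dynamics.* Let $\mathbf e_i$ be the $i$-th unit vector, and set
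$$w(x)=(1-|\tau|)s\,\mathbf e_i,\qquad \kappa(x)=\tau s\,\mathbf e_i,\qquad \eta=\frac{\delta^2}{20k^2},$$
$$\ell(x)=\eta\Big(2kA_cw(x)+\frac{8k^2}{\delta}B_c\kappa(x)+2\tau g_c\Big).$$
Then $\|\ell(x)\|_\infty\le\delta/2$. Under $\Theta=0$, let
$$P_0(x,x')=\mu_0(x')\Big(1+\frac\delta2|\tau'|s'\,w_{i'}(x)+z'\ell_{j'}(x)\Big).\tag{1}$$
The initial law is (1) with $v_0/(2k)$ in place of $w(x)$ and $0$ in place of $\ell(x)$. Both perturbations have mean zero under $\mu_0$, so these are probability laws. Under $\Theta=1$, the states are i.i.d. with law $\mu_1=\mu_0(\cdot\mid\tau\ne0)$. Assumption 2 holds.

*Positions.* Let $h=1/(60m)$, and assign the $6m$ triples $(c,j,z)$ to the centres $L_{cjz}\in\{5h,15h,\dots,1-5h\}$. Place the states at distinct rational points, with $x$ within $\zeta\le h/10$ of $L_{cjz}+2\tau h$. Unless stated otherwise, $\Delta=1.3h$.

*Symbols.* A release is decoded into a symbol $o=(c,j,z,\sigma)$. Here $L_{cjz}$ is the nearest centre and $\sigma\in\{\pm1\}$ is the side on which the release lies, with ties broken in a fixed way. A symbol *matches* a state if their triples agree and $\tau\in\{0,\sigma\}$. A release within $1.8h$ of the state always matches it, so
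$$\text{a mismatch implies }d_\Delta(X_t,Y_t)\ge h/2.\tag{2}$$
Under $\Theta=1$, the matching symbols are unique and are i.i.d. with law $\nu(o)=\gamma(c)/(4m)$.

The three types of state play different roles. When $\tau=0$ the provider is free to choose $\sigma$, and its correlation with $s$ writes a vector into the belief. The states with $\tau=\pm1$ carry a copy of the previous vector, attenuated by $\delta$. The next bit $z$ is biased unless the two vectors satisfy the equations of the game. Reading the copy costs a second factor $\delta$.

### 4.3 Leakage of the constructed system

**Lemma 3 (Solutions give privacy).** *If the game has a solution, then for every $T$ some policy has zero leakage and zero distortion. Its symbols always match and are i.i.d. with law $\nu$ under both parameter values. If the solution is $\{\pm1\}^k$-valued, the policy is deterministic.*

For the converse, fix any policy and let $O_t$ be its decoded symbols. Given $\Theta=0$ and $O_{1:t-1}$, let $q_t$ be the probability of a mismatch at time $t$. Let $\alpha_t$ be the total variation distance between the corresponding conditional law of $O_t$ and $\nu$.

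The *error* $\Gamma$ of a block of $R+2$ consecutive steps is the expectation of $\sum(q_t+\alpha_t)$ over the block, given $\Theta=0$ and the symbols before it.

**Lemma 4 (Defects give errors).** *For every policy and every block, almost surely,*
$$\Gamma\ge\frac{\eta\,p(1-p)^R}{5m^2}\operatorname{def}_R .$$

**Lemma 5 (Errors give leakage).** *Suppose that $T\ge R+2$ and that every block satisfies $\Gamma\ge(R+2)\varepsilon>0$ almost surely. Then $\Theta$ can be estimated from $Y_{1:T}$ with error probability at most*
$$\frac{25(R+4)}{\varepsilon^2T}+\frac{20D(\pi)}{h\varepsilon}.$$

See Appendices B.2–B.4 for the proofs.

## 5 Limits Beyond Second Order

Throughout this section, the systems satisfy Assumptions 1 and 2, and $\beta$ is a sufficiently large absolute constant.

### 5.1 Running time

**Theorem 6 (Second-Order Threshold).** *Fix an integer $a\ge1$, and consider systems with $\delta=n^{-a}$ and horizons $T\ge n^\beta\delta^{-4}$.*

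*(a) For $\Delta>0$ given with the system, it is PSPACE-hard to distinguish the following cases:*

- *(Y) Some policy has $I(\pi)=0$ and $D(\pi)=0$.*
- *(N) Every policy with $D(\pi)\le\delta^2n^{-\beta}$ has $I(\pi)\ge\log2-1/n$.*

*(b) For the absolute error, it is PSPACE-hard to approximate $D^*$ within $\delta^2n^{-\beta}$.*

Given $\varrho>0$, take $a\ge\beta/\varrho$. On the same family of systems, accuracy $\delta^{2-\varrho}$ is then attainable in polynomial time by Theorem 1, while accuracy $\delta^{2+\varrho}$ is PSPACE-hard. Part (a) also applies to the per-step constraints of [1], since these imply the average constraint.

We now turn to the surrogate problem of [1, Sec. 4.3]. Represent the belief exactly by at most $2n$ weighted particles. Restrict to Gaussian releases whose mean and variance depend on $\Theta$, $X_t$ and the past releases. Replace each stage MI by the regime-adaptive upper bound of [1], with Chernoff parameter $1/2$. Let $\widehat V$ be the resulting value.

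**Corollary 7 (Hardness of the surrogate).** *For the systems of Theorem 6(a), it is PSPACE-hard to distinguish $V^*\le\widehat V\le1/n$ from $\widehat V\ge V^*\ge\log2-1/n$.*

Thus the Bellman value is hard to locate within almost its entire range $[0,\log2]$, even with an exact particle belief.

### 5.2 Compressed beliefs

The actor in [1] sees the past only through an encoder. Say that a policy *has $M$ summaries* if it draws $Y_t$ from a kernel $K_t(\cdot\mid\Theta,X_t,S_t)$ using fresh randomness. The summary $S_t\in\{1,\dots,M\}$ may be any function of $\Theta$, the earlier states, the earlier releases and earlier randomness. This covers every encoder with finite-precision output, regardless of its computational cost.

**Theorem 8 (Size of a belief summary).** *For every $n=36k^2$ and $\delta\in(0,1/16]$, there are a system and a tolerance with the following properties. Zero leakage and zero distortion are attainable for every horizon. If $T\ge n^\beta\delta^{-4}$ and $\log(4M)\le\sqrt n/192$, then every policy with $M$ summaries and $D(\pi)\le\delta^2n^{-\beta}$ leaks at least $\log2-1/n$.*

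### 5.3 Unbounded horizon

**Theorem 9 (Undecidability).** *Fix a rational $\delta\in(0,1]$. Given a system and a tolerance, it is undecidable whether the least leakage of a zero-distortion policy is $0$ for every $T$ or tends to $\log2$ as $T\to\infty$.*

Starting from probabilistic automata is the idea of [7]. The new feature is that the dynamics are uncontrolled and arbitrarily close to i.i.d. All results of this section are proved in Appendix C.

## 6 Conclusion

We studied the privacy belief MDP for two nearly memoryless chains. Two-step lookahead attains the optimal leak-free distortion up to order $\delta^2$, and no polynomial-time method attains a higher order unless $\mathrm P=\mathrm{PSPACE}$. Better particle filters or tighter MI bounds cannot remove this barrier.

The threshold is sharp up to polynomial factors in $n$. The lower bounds concern constructed systems, and do not show that the platoon model of [1] is hard. Theorem 1 uses both zero leakage and the restriction to two parameter values. Whether it extends beyond these restrictions remains open.

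## Appendix A. Proof for Theorem 1

Norms of pairs are sums over $\theta$. Every predictive belief lies in the set $\mathcal B$ of pairs of laws with $\|b^\theta-\mu_\theta\|_1\le\delta$.

*Telescoping.* Under any leak-free policy with releases in $\mathsf Y$, the conditional laws of $(X_t,Y_t)$ given $\Theta$ and $Y_{1:t-1}$ form a plan $J_t$ for $b_t$. Conversely, a policy that follows plans has the same release law under both parameter values. By homogeneity of $\varphi$, we have $\mathbb E[\varphi(b_{t+1})\mid Y_{1:t-1}]=G(J_t)$. Hence
$$TD(\pi)=\varphi(b_1)+\sum_{t<T}\mathbb E[C(J_t)+G(J_t)-\varphi(b_t)]+\mathbb E[C(J_T)-\varphi(b_T)].$$
Each term of the middle sum is at least $\min_{\mathcal B}(\psi-\varphi)$, and the last term is nonnegative. For the lookahead policy, each middle term is at most $\max_{\mathcal B}(\psi-\varphi)$, and the last term is zero. It therefore suffices to bound the oscillation of $\psi-\varphi$ on $\mathcal B$ by $12n\delta^2$. The number $[\varphi(b_1)+(T-1)(\psi-\varphi)(b_1)]/T$ then approximates $D^*$ as claimed.

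*Continuity of $G$.* The function $\varphi$ is an optimal transport value with cost $\frac12\min_y[d_\Delta(x,y)+d_\Delta(x',y)]\in[0,1]$. Thus $|\varphi(b)-\varphi(b')|\le\frac12\|b-b'\|_1$ for pairs of laws.

For a pair of laws $\rho$, put $f(\rho)=\varphi(\rho P)-\varphi(\mu)$, where $\mu=(\mu_0,\mu_1)$. Assumption 2 gives
$$|f(\rho)|\le\delta,\qquad |f(\rho)-f(\rho')|\le\tfrac\delta2\|\rho-\rho'\|_1.$$
For plans $J,J'$ of unit mass, write $J_y=m_y\rho_y$ and $J_y'=m'_y\rho'_y$, where $m_y,m_y'$ are the column masses. Then
$$|m_y-m'_y|\le\tfrac12\|J_y-J'_y\|_1,\qquad m'_y\|\rho_y-\rho'_y\|_1\le2\|J_y-J'_y\|_1.$$
Since $G(J)=\varphi(\mu)+\sum_ym_yf(\rho_y)$, we obtain
$$|G(J)-G(J')|\le\tfrac32\delta\|J-J'\|_1.\tag{A.1}$$

*Exchange.* Take $b,b'\in\mathcal B$. Let $J$ attain $\psi(b)$ and let $J^*$ attain $\varphi(b')$. View plans as flows on the arcs $(x,0)\to y\to(x',1)$.

By flow decomposition [15], $J^*-J=F+F^\circ$, where $F$ is a sum of simple paths and $F^\circ$ is a sum of cycles. Each path and cycle agrees in sign with $J^*-J$ on its arcs. The paths have total weight $\frac12\|b-b'\|_1\le2\delta$. Every arc touches one of the $2n$ state nodes, so a simple path has at most $4n$ arcs. Hence $\|F\|_1\le8n\delta$.

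Both $J+F$ and $J+F^\circ$ lie entrywise between $J$ and $J^*$. They are therefore plans for $b'$ and $b$, respectively. By linearity,
$$C(J+F)-\varphi(b')=C(J)-C(J+F^\circ)\le C(J)-\varphi(b).$$
Together with (A.1), this gives $(\psi-\varphi)(b')\le(\psi-\varphi)(b)+12n\delta^2$.

*Running time.* Keep the beliefs unnormalized and choose basic optimal solutions. Only the right-hand side of the linear program depends on the belief. By Cramer's rule, the common denominator gains polynomially many bits per step. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof for Lemma 2

*The protocol.* We may assume that the formula has a CNF matrix in which each variable occurs at most three times. To arrange this, replace occurrences by innermost existential copies, joined to the original variable by a cycle of implications.

Shen's protocol [14] then has a polynomial number $R_0$ of rounds over a field $\mathbb F$. In each round:

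1. The prover sends a univariate polynomial of degree at most three.
2. The verifier checks an identity involving its values at $0$ and $1$, the current claim, and possibly one earlier random field element.
3. The verifier draws a public uniform element of $\mathbb F$, and takes the value of the polynomial there as its new claim.

Finally, the verifier compares its claim with the arithmetized matrix at the current random point. A true formula has a prover that always succeeds. A false formula is accepted with probability at most $3R_0/|\mathbb F|$. Take $|\mathbb F|$ to be a power of two between $6R_0$ and $12R_0$.

*A path game.* As observed in [13], such a verifier needs only logarithmic memory if it can reread its coins. Here it stores $O(1)$ field elements and counters. Its configurations form a layered graph of polynomial size, with a root in layer $0$ and a single accepting vertex in the last layer $R$.

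Reveal a fair bit $c_t$ before the move into layer $t$. A prover message is a choice among unlabelled edges. Reading a coin $c_j$, with $j\le t$, is represented by two edges labelled $c_j=0$ and $c_j=1$. Each random field element consists of bits revealed just after the corresponding message, and the other bits are ignored. Rejection is a dead end.

A player wins by reaching layer $R$ along edges with true labels. The optimal winning probability is $1$ for a true formula and at most $1/2$ for a false one.

*Linear equations.* Add an entry edge into the root and a loop at the accepting vertex. Use the following variables in $[0,1]$: a register $b_{t,0},\dots,b_{t,R-1}$, edge flows $f_t(e)$, and slacks $s_t(e)$. Initially the entry edge has flow one and all other variables vanish. Impose
$$b_{t,0}=c_t,\qquad b_{t,l}=b_{t-1,l-1},\qquad \sum_{e\text{ out of }x}f_t(e)=\sum_{e\text{ into }x}f_{t-1}(e)$$
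for every $l\ge1$ and every vertex $x$. For an edge $e$ into layer $l$, impose
$$f_t(e)+s_t(e)=\begin{cases}b_{t,l-j}&\text{if its label is }c_j=1,\\1-b_{t,l-j}&\text{if its label is }c_j=0.\end{cases}$$
A player who always wins gives a $\{0,1\}$-valued solution for all $t$.

Conversely, take any adapted choice of the variables, and let $Z$ be its total absolute residual over $R$ steps. At time $t$, let a walker at $x$ take the outgoing edge $e$ with probability $f_t(e)/\max\{\mathrm{in}_{t-1}(x),\mathrm{out}_t(x)\}$. Otherwise the walker stops.

Condition on the challenges. By induction, the walker traverses $e$ at time $t$ with probability at most $f_t(e)$. It stops at $x$ with probability at most $(\mathrm{in}_{t-1}(x)-\mathrm{out}_t(x))_+$, and these terms sum to at most $Z$. If an edge into layer $t$ has a false label, the register and slack equations give $f_t(e)\le Z$. With $E$ edges, the walker thus loses with probability at most $(E+1)Z$. For a false formula, $\mathbb EZ\ge1/(2E+2)$.

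*Homogeneous form.* Add a coordinate $\iota$ with $\iota_0=1$ and the equation $\iota_t=\iota_{t-1}$. Substitute $(v+\iota)/2$ for each variable, and multiply constant terms by $\iota_t$. Rescale the coefficients into $[-1,1]$, and add zero rows until $m\ge k$.

Solutions with values in $\{0,1\}$ become solutions with values in $\{\pm1\}$. Conversely, if the new system has total residual $Z'$, then $|\iota_t-1|\le m^{O(1)}Z'$. The variables $(v+1)/2\in[0,1]$ therefore have residual at most $m^{O(1)}Z'$ in the original system. ∎

### B.2 Proof for Lemma 3

We first record identities that are also used in Lemma 4. Work under $\Theta=0$ with a causally generated symbol sequence $(c_t,j_t,z_t,\sigma_t)$. Let $\bar w_t,\bar\kappa_t,\bar\tau_t,\bar\ell_t$ be the conditional means of $w(X_t),\kappa(X_t),\tau(X_t),\ell(X_t)$ given the symbols up to time $t$.

Fix $o=(c,j,z,\sigma)$. By (1), given the symbols before time $t$, the states $(c,j,z,0,i,s)$ and $(c,j,z,\sigma,i,s)$ have respective probabilities
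$$\frac{\nu(o)}{2k}\big(1+z\bar\ell_{t-1,j}\big),\qquad \frac{\nu(o)}{4k}\Big(1+z\bar\ell_{t-1,j}+\frac\delta2s\,\bar w_{t-1,i}\Big).\tag{B.1}$$
Define
$$u_t=2k\sigma_t\bar w_t,\qquad r_t=A_{c_t}u_t+\sigma_{t-1}B_{c_t}u_{t-1}+g_{c_t},$$
with $\sigma_0=1$. The definition of $\ell$ gives
$$\begin{aligned}&\eta\Big(2kA_{c_t}\bar w_t+\frac{8k^2}\delta B_{c_t}\bar\kappa_t+2\bar\tau_tg_{c_t}\Big)\\&\quad=\eta\sigma_tr_t+\frac{8k^2\eta}\delta B_{c_t}\Big(\bar\kappa_t-\frac\delta{4k}\sigma_t\bar w_{t-1}\Big)+2\eta\Big(\bar\tau_t-\frac{\sigma_t}2\Big)g_{c_t}.\end{aligned}\tag{B.2}$$
Let $\omega_0=1$. Put $\omega_t=1$ if $c_t=*$, and $\omega_t=\sigma_{t-1}\omega_{t-1}$ otherwise.

Now let $v_t$ follow the solution, restarting from $v_0$ at each reset. The policy releases $L_{cjz}+\sigma_th$, using the true triple of $X_t$. If $\tau\ne0$, it takes $\sigma_t=\tau$. If $\tau=0$, it draws $\sigma_t\in\{\pm1\}$ with mean $s\,\omega_tv_{t,i}$. The release is within $1.1h$ of the state, so the distortion is zero.

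We show by induction that $\bar\ell_t=0$ and $u_t=\omega_tv_t$. This holds at $t=0$ by the choice of initial law. Assume it at time $t-1$. Summing (B.1) shows that each symbol has conditional probability $\nu(o)/2+\nu(o)/2$, and that
$$\bar w_t=\frac{\sigma_t\omega_tv_t}{2k},\qquad \bar\kappa_t=\frac\delta{4k}\sigma_t\bar w_{t-1},\qquad \bar\tau_t=\frac{\sigma_t}2.$$
At a reset, $u_t=v_0$ and $r_t=0$. Otherwise $r_t=\omega_t(A_{c_t}v_t+B_{c_t}v_{t-1})=0$. The left side of (B.2) equals $\bar\ell_t$, so $\bar\ell_t=0$.

The symbols are thus i.i.d. with law $\nu$, as they are under $\Theta=1$. ∎

### B.3 Proof for Lemma 4

Condition on $\Theta=0$ and on the symbols before the block. Number its steps $1,\dots,R+2$. The first state has a law of the form (B.1), for some $\bar w_0$ and $\bar\ell_0$.

*Repairing the symbols.* At each step, use fresh randomness to couple $O_t$ maximally with a symbol $O'_t$ of law $\nu$, given the earlier symbols. The sequence $O'_t$ is causal and i.i.d. If $\epsilon_t$ is the probability that $O'_t$ does not match $X_t$, then $\sum_t\epsilon_t\le\Gamma$. From now on, the notation of Appendix B.2 refers to $O'$.

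*Four estimates.* Let $\chi_t=\sum_i(|u_{t,i}|-1)_+$. We claim that
$$\mathbb E\|\bar\ell_{t-1}\|_1\le2m\epsilon_t,\tag{B.3}$$
$$\mathbb E\Big\|\bar\kappa_t-\frac\delta{4k}\sigma_t\bar w_{t-1}\Big\|_1\le2\epsilon_t,\qquad \mathbb E\Big|\bar\tau_t-\frac{\sigma_t}2\Big|\le3\epsilon_t,\qquad \mathbb E\chi_t\le4k\epsilon_t.\tag{B.4}$$

For (B.3), let $\xi=\operatorname{sign}\bar\ell_{t-1}$. The quantity $z\xi_j$ has mean $\mathbb E\|\bar\ell_{t-1}\|_1/m$ when evaluated on $X_t$, and mean zero when evaluated on $O'_t$. The two evaluations differ only on a mismatch, and then by at most $2$.

For the first bound in (B.4), let $\xi(O'_t)\in[-1,1]^k$ be any function of the symbols up to time $t$, with the earlier symbols suppressed. When $\tau(X_t)\ne0$, replace its last argument by the unique symbol matching $X_t$. This changes $\mathbb E\langle\xi,\kappa(X_t)\rangle$ by at most $2\epsilon_t$. By (B.1), the new value is $\frac\delta{4k}\mathbb E[\sigma_t\langle\xi(O'_t),\bar w_{t-1}\rangle]$. Maximizing over $\xi$ proves the bound.

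For the second, make the same replacement in $\mathbb E[\xi\,\tau(X_t)]$ with a scalar $\xi$. By (B.1), the result differs from $\frac12\mathbb E[\xi(O'_t)\sigma_t]$ by at most $\mathbb E\|\bar\ell_{t-1}\|_1/(2m)\le\epsilon_t$.

For the third, take $\xi_i=\operatorname{sign}(\bar w_{t,i})\mathbf 1\{|u_{t,i}|>1\}$. If $X_t=(c,j,z,0,i,s)$ is matched, then
$$\langle\xi(O'_t),w(X_t)\rangle\le\sum_{\sigma=\pm1}\mathbf 1\{\xi_i(c,j,z,\sigma)=s\}.$$
Therefore (B.1) and (B.3) give
$$\mathbb E\langle\xi,\bar w_t\rangle\le\epsilon_t+\frac{\mathbb E\|\xi\|_1}{2k}+\frac{\mathbb E\|\bar\ell_{t-1}\|_1}{2m}\le\frac{\mathbb E\|\xi\|_1}{2k}+2\epsilon_t.$$
Since $\chi_t=2k\langle\xi,\bar w_t\rangle-\|\xi\|_1$, the claim follows.

*Residuals.* In $\ell(X_t)$, replace the true challenge by the symbol's challenge $c_t$. This has no effect on a match, and changes the $\ell_1$ norm by at most $m\delta$ otherwise. So $\bar\ell_t$ differs from the left side of (B.2) by at most $m\delta\epsilon_t$ in expected norm. Using (B.3), (B.4) and the value of $\eta$, for $t\le R+1$ we get
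$$\eta\,\mathbb E\|r_t\|_1\le2m\epsilon_{t+1}+(1+0.8+0.3)\,m\epsilon_t.$$

Let $\mathcal E$ be the event that $c_1=*$ and $c_2,\dots,c_{R+1}\ne*$. It has probability $p(1-p)^R$. For $t\ge1$, let $v_t$ be $\omega_tu_t$ clipped to $[-1,1]^k$, and put
$$Z=\|v_1-v_0\|_1+\sum_{t=2}^{R+1}\|A_{c_t}v_t+B_{c_t}v_{t-1}\|_1,$$
where $v_0$ is the initial vector of the game. On $\mathcal E$ we have $Z\le\sum_{t=1}^{R+1}(\|r_t\|_1+2m\chi_t)$. Hence
$$\eta\,\mathbb E[Z\mathbf 1_{\mathcal E}]\le(4.1+8k\eta)\,m\Gamma\le5m\Gamma.\tag{B.5}$$

Finally, condition on $\mathcal E$ and on all coordinates of $O'$ other than the challenges. The bits $c_2,\dots,c_{R+1}$ remain independent and fair, and $v_2,\dots,v_{R+1}$ form a strategy. Started from $v_0$, this strategy has total residual at most $mZ$. Thus $\mathbb E[Z\mid\mathcal E]\ge\operatorname{def}_R/m$, and (B.5) completes the proof. ∎

### B.4 Proof for Lemma 5

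Use the first $T'\ge T/2$ steps, where $T'$ is a multiple of $R+2$. Let $E_t$ be the set of symbols whose probability given $\Theta=0$ and $O_{1:t-1}$ exceeds their probability under $\nu$. Take $E_t$ empty on histories that are impossible under $\Theta=0$. Put
$$S=\sum_{t\le T'}\big(\mathbf 1\{O_t\in E_t\}-\nu(E_t)\big),\qquad A=\frac{\varepsilon T'}5.$$
The adversary declares $\Theta=0$ if $S>2A$. Let $N$ count the mismatches. By (2), $\mathbb EN\le2TD(\pi)/h$.

Under $\Theta=0$, consider the following three events:

- $\sum(q_t+\alpha_t)\ge4A$. The block sums lie in $[0,2(R+2)]$ and have conditional mean at least $(R+2)\varepsilon$. By Chebyshev's inequality for martingales, this event fails with probability at most $T'(R+2)/A^2$.
- $\sum q_t<A$. This fails with probability at most $\mathbb E[N\mid\Theta=0]/A$.
- $|S-\sum\alpha_t|<A$. The difference is a martingale with increments bounded by one, so this fails with probability at most $T'/A^2$.

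Together, these events imply $S>2A$.

Under $\Theta=1$, the symbol matching $X_t$ has law $\nu$ and is independent of the past. Hence $S$ is at most $N$ plus a martingale with increments bounded by one. The error probability is at most $T'/A^2+\mathbb E[N\mid\Theta=1]/A$.

The average error probability is therefore at most $T'(R+4)/(2A^2)+\mathbb EN/A$, which gives the stated bound. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof for Theorem 6

Apply the construction to the game of Lemma 2, with $p=1/(2R)$. Then $p(1-p)^R\ge1/(4R)$. For a false formula, Lemma 4 gives $\Gamma\ge(R+2)\varepsilon$ with $\varepsilon=\delta^2n^{-\beta_0}$, for an absolute integer $\beta_0\ge3$.

Take $\beta\ge2\beta_0+5$ and $\zeta=h\varepsilon/2$. Let $T$ be the least multiple of $R+2$ that is at least $n^\beta\delta^{-4}$. The reduction takes polynomial time.

(a) A true formula gives (Y) by Lemma 3. For a false formula, suppose $D(\pi)\le\delta^2n^{-\beta}$. Since $R+4\le n$ and $1/h\le2n$, Lemma 5 gives an error probability of at most $65n^{-4}\le n^{-2}$. Fano's inequality yields
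$$I(\pi)\ge\log2-\frac{2\log n+1}{n^2}\ge\log2-\frac1n.$$

(b) Let $\Delta=0$. By (1), $\mathbb P(\tau(X_t)=0\mid\Theta=0)=1/2$ for all $t$. For a true formula, use the symbols of Lemma 3 but release $L_{cjz}+2\sigma_th$. This gives $D^*\le h/2+\zeta$.

For a false formula, take any leak-free policy. Using fresh randomness, draw $X'_t$ from $\mathbb P(X_t=\cdot\mid\Theta=1,Y_{1:t})$. The law of $(Y_{1:T},X'_{1:T})$ does not depend on $\Theta$. Under $\Theta=1$, the states $X'_t$ are i.i.d. with law $\mu_1$, and $(X'_t,Y_t)$ has the law of $(X_t,Y_t)$. The triangle inequality therefore gives
$$D(\pi)\ge\frac1{2T}\sum_t\mathbb E\big[|X_t-X'_t|\ \big|\ \Theta=0\big].$$
Releasing $X'_t$ is itself a policy, and it has $\alpha_t=0$. By Lemma 4, its average mismatch probability under $\Theta=0$ is at least $\varepsilon$. The positions satisfy
$$|X_t-X'_t|\ge2h\,\mathbf 1\{\tau(X_t)=0\}+4h\,\mathbf 1\{\text{mismatch}\}-2\zeta.$$
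Hence $D^*\ge h/2+2h\varepsilon-\zeta$. The two cases differ by at least $h\varepsilon>2\delta^2n^{-\beta}$. ∎

### C.2 Proof for Corollary 7

The surrogate bounds the MI from above [1,5], so $\widehat V\ge V^*$. In case (N), a policy either leaks at least $\log2-1/n$ or has $TD(\pi)\ge1$. It remains to treat a true formula.

Use the deterministic policy of Lemma 3 to select an intended symbol $\tilde O_t$, computing it from the decoded past releases. Add Gaussian noise with standard deviation $\varsigma=h/(nT)$ to its release point. Put $\rho=e^{-h^2/(2\varsigma^2)}$. The mean is always within $1.1h$ of the state, so the expected stage distortion is at most $\varsigma e^{-h^2/(50\varsigma^2)}$.

For a Gaussian mixture with weights $\omega_i$, means $y_i$ and common variance $\varsigma^2$, the two pairwise entropy bounds of [1,5] are
$$H_0-\sum_i\omega_i\log\sum_j\omega_j e^{-(y_i-y_j)^2/(\lambda\varsigma^2)}.$$
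Here $H_0$ is the entropy of one component. The upper bound has $\lambda=2$ and the lower bound has $\lambda=8$. The regime-adaptive bound is at most the upper bound for the full mixture minus the average lower bound for the mixtures given $\Theta$.

Our means take at most $12m$ values, separated by at least $2h$. In the upper bound, discard the terms with distinct means. In the lower bound, bound their exponential factors by $\rho$. The expected stage surrogate is then at most
$$I(\Theta;\tilde O_t\mid Y_{1:t-1})+12m\rho.$$

If the policy used its past intended symbols, $(\tilde O_{1:T},Y_{1:T})$ would be independent of $\Theta$. The two policies agree unless a noise sample has magnitude at least $h$, which has probability at most $2T\rho$. So the two conditional laws of $(\tilde O_{1:T},Y_{1:T})$ are within $4T\rho$ in total variation. For a uniform binary secret, the MI is at most $\log 2$ times this distance. Consequently,
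$$\widehat V\le T(4T+12m+1)e^{-n^2T^2/50}\le1/n.\qquad∎$$

### C.3 Proof for Theorem 8

Take $m=R=k$, $p=1/(2k)$ and $v_0=(1,\dots,1)$. Use the game
$$v_t=\big((-1)^{c_t}v_{t-1,1},\ v_{t-1,1},\dots,v_{t-1,k-1}\big).$$
It has a solution, so Lemma 3 gives the first claim. After $k$ challenges, the solution $v^*$ is uniform on $\{\pm1\}^k$.

Fix a policy with $M$ summaries and a block. Use the notation of Appendix B.3, and let $t=k+1$. On $\mathcal E$, let $v^*$ be the solution for the challenges $c_2,\dots,c_t$. Then $\|v_t-v^*\|_\infty\le Z$, and hence $\|\omega_tu_t-v^*\|_1\le kZ+\chi_t$. By (B.4) and (B.5),
$$Q:=\mathbb E\big[\mathbf 1_{\mathcal E}\,\omega_t\sigma_t\langle v^*,w(X_t)\rangle\big]\ge\frac{\mathbb P(\mathcal E)}2-\frac{5k\Gamma}{2\eta}-2\Gamma.\tag{C.1}$$

To bound $Q$ from above, make two replacements.

1. Replace $\sigma_t$ by the sign actually released, and $c_t$ by the true challenge of $X_t$. This changes $Q$ by at most $2\Gamma$.
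2. Replace the law of $X_t$ given the entire past by $\mu_0$. These laws are within $\delta$ in $\ell_1$ norm. The part of $\mathcal E$ determined before time $t$ has probability at most $2\mathbb P(\mathcal E)$. So $Q$ changes by at most $2\delta\,\mathbb P(\mathcal E)\le\mathbb P(\mathcal E)/8$.

For a summary $S$ and a challenge $c\in\{0,1\}$, let $\xi_i(S,c)\in[-1,1]$ be the mean of $s$ times the released sign, under $\mu_0$ conditioned on $c$, $\tau=0$ and $i$. After the replacements, the expectation is at most
$$\frac{\mathbb P(\mathcal E)}{2k}\,\mathbb E\max_{S,c}|\langle v^*,\xi(S,c)\rangle|\le\frac{\mathbb P(\mathcal E)}{2k}\sqrt{2k\log(4M)}\le\frac{\mathbb P(\mathcal E)}8.$$
Here we used the sub-Gaussian maximal inequality for $4M$ vectors, and $\log(4M)\le k/32$.

Combining this with (C.1) gives $\mathbb P(\mathcal E)/4\le3k\Gamma/\eta$. Since $\mathbb P(\mathcal E)\ge1/(4k)$, we obtain
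$$\Gamma\ge\frac{\delta^2}{960k^4}\ge(k+2)\,\delta^2n^{-3}.$$
Lemma 5 and Fano's inequality finish the proof as in Appendix C.1. ∎

### C.4 Proof for Theorem 9

It is undecidable whether a rational probabilistic automaton over two letters accepts every word with probability at least $1/2$ [16; see also 7, Sec. 3]. The empty word can be checked directly, so the problem remains undecidable for nonempty words.

Let $M_0,M_1$ be the transition matrices, $f_0$ the initial law, and $a$ the indicator of the accepting states. Consider the equations
$$f_t=f_{t-1}M_{c_t},\qquad \langle a,f_t\rangle-s_t=\tfrac12,$$
with all variables in $[0,1]$. Put them in homogeneous form as in Appendix B.1, and build the system with $p=1/2$ and $\zeta=h/10$.

If every nonempty word is accepted with probability at least $1/2$, the game has a solution. Lemma 3 then gives zero leakage and zero distortion for all $T$.

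Otherwise, no strategy satisfies the equations for some finite number $R$ of steps. By compactness, $\operatorname{def}_R>0$. Lemmas 4 and 5 give an error probability of $O(1/T)$, uniformly over zero-distortion policies. By Fano's inequality, their least leakage tends to $\log2$. ∎
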